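# How Many Subjects Does a Test of the g-Null Hypothesis Need? Sharp Bounds for Equally Randomized Sequential Trials with Discrete Data

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A trial that re-randomizes its subjects at each of $K$ visits contains a comparison of every treatment regime with every other. The first question to ask of such data is whether the choice of regime matters at all. The assertion that it does not is the g-null hypothesis of Robins (1986). Robins (1997, Secs. 5–6) reduces this hypothesis to one conditional independence statement per visit and builds a non-parametric test from the reduction. He warns that the test may have little power, because two subjects seldom share a long history, and he therefore turns to models. This leaves open how much better a non-parametric test could be.

We answer this question for trials with a binary outcome in which, at each visit, a covariate with $p$ levels is recorded and one of $q$ treatments is assigned with equal probabilities. Nothing else is assumed about the data. The event tree of the trial has $N=(pq)^K$ branches. For fixed $p,q\ge 2$ and fixed $\delta\le 1/4$, the number of subjects needed to detect a difference $\delta$ between some two regimes has exactly the following order.

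| Case | Sample size |
|---|---|
| $p<q$ | $N$ |
| $p=q$ | $N/K^{2/5}$ |
| $p>q$ | $N^{\theta}$, where $\theta=\log(p^2q^3)/\log(p^3q^2)$ |

Theorem 3.1 also gives the exact dependence on $\delta$. When $p<q$, no test improves by more than a constant factor on estimating the value of every regime with the G-computation algorithm. When $p>q$, an effect can be detected although all but an exponentially small fraction of the branches are empty. A binary covariate with a binary treatment is the critical case.

The closest earlier results are of two kinds. First, uniform deviation bounds for randomized trajectories (Kearns, Mansour and Ng, 2000) show that order $N/\delta^2$ subjects suffice. Second, optimal tests under separation in total variation are known for the equality of two discrete laws (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016) and for conditional independence (Canonne et al., 2018). However, a regime can have effect $\delta$ while the law of the data is within order $\delta q^{-K}$ of the null. At that distance the guarantees for these tests are of order at least $N^{2/3}q^{4K/3}$, which is exponentially larger than the corresponding entry in the table. Their lower bounds do not carry over either, since they concern a different separation and laws that are not constrained by sequential randomization.

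We borrow from that literature the use of coincidence statistics, of random perturbations (Paninski, 2008), and of heavy cells to conceal light ones. Measuring a detection problem by the overlap of two random candidates, and viewing its likelihood ratio as a polymer partition function, follows Arias-Castro et al. (2008) and Addario-Berry et al. (2010). Here dynamic regimes turn out to be the directed paths of the diamond hierarchical lattice. The variance recursion (4.3) and its three phases are known from the study of that lattice (Derrida and Griffiths, 1989; Lacoin and Moreno, 2010; Alberts, Clark and Kocić, 2017). To our knowledge, the connection with the g-null hypothesis, the exponents $2/5$ and $\theta$, and the tests that attain them are new.

Section 2 gives an example and Section 3 states the results. Section 4 proves the lower bounds. Section 5 constructs optimal tests for $p\ne q$, and Section 6 treats $p=q$. Section 7 discusses the scope of the results. Technical proofs are in the Appendices.

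## 2. A Trial in Which One Regime Works

Suppose that covariates and treatments are independent fair coin flips and that $g$ is an unknown regime. A subject whose first $K-1$ treatments happen to agree with $g$ survives with probability $3/4$ if the last treatment also agrees, and with probability $1/4$ if it does not. All other subjects survive with probability $1/2$. The best and worst regimes then differ by $1/2$.

If $g$ was drawn at random, a subject who shares a final history with nobody else tells us nothing, since the last treatment was as likely to be harmful as helpful. Evidence comes only from subjects whose histories coincide. Two features of the problem determine how much such evidence is needed.

The first is the overlap between regimes. A branch common to two random regimes splits into $p$ covariate branches, on each of which the regimes agree again with probability $1/q$. The common branches therefore form a branching process with mean $p/q$. Evidence can be pooled across candidate regimes only to the extent that this process survives.

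The second is that the covariate law is unknown. Parts of the tree where the covariates are predictable produce many coincidences, and these can hide the informative ones. Randomization limits this effect, because every visit separates two subjects with probability at least $1-1/q$. The exponents $2/5$ and $\theta$ come from this balance.

## 3. The Testing Problem

### 3.1. The Observed Data

Fix integers $p,q\ge2$. We observe $n$ independent copies of $(L_1,A_1,\dots,L_K,A_K,Y)$, where $L_k\in\{1,\dots,p\}$, $A_k\in\{1,\dots,q\}$ and $Y\in\{0,1\}$. We call $X_k=(\overline L_k,\overline A_k)$ a *node of depth $k$*, with $X_0$ the root. We call $H_k=(X_{k-1},L_k)$ a *history at time $k$*. The only restriction on the law $P$ is

$$P(A_k=a\mid H_k)=1/q\qquad\text{for all }a\text{ and }k.\tag{3.1}$$

The letters $c$ and $C$ denote positive constants that depend only on $p$ and $q$ and may change from line to line.

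### 3.2. Regimes and the g-Null Hypothesis

A regime $g$ assigns a treatment $g(h)$ to every history $h$. We write $u\sim g$ if every treatment recorded in the node or history $u$ is the one assigned by $g$. Exactly $p^k$ nodes of depth $k$ satisfy $u\sim g$, and $P(X_k\sim g)=q^{-k}$. Under (3.1), the G-computation algorithm formula is

$$b(g)=q^K E\left[Y\,1\{X_K\sim g\}\right].$$

In a sequentially randomized trial, $b(g)$ is the probability that $Y=1$ had all subjects followed $g$ (Robins, 1997, Theorem 3.2). Put

$$\tau=\max_g b(g)-\min_g b(g).$$

The g-null hypothesis is $\tau=0$. Define

$$\Delta_k(h,a)=E[Y\mid H_k=h,A_k=a]-E[Y\mid H_k=h],$$

with the value zero if $h$ has probability zero. Part (b) of the next lemma is Robins's g-null theorem.

**Lemma 3.1:** *(a) For every $g$,*

$$b(g)-E[Y]=\sum_{k=1}^K\ \sum_{h\sim g}q^{k-1}P(H_k=h)\,\Delta_k(h,g(h)).$$

*(b) $\tau=0$ if and only if $\Delta_k\equiv0$ for all $k$.*

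**Proof:** The $k$th term in (a) equals $q^kE[Y1\{X_k\sim g\}]-q^{k-1}E[Y1\{X_{k-1}\sim g\}]$, so the sum telescopes. This also gives one direction of (b). For the other, let $k$ be the last time with $\Delta_k\not\equiv0$. Since $\sum_a\Delta_k(h,a)=0$, there are $h,a,a'$ with $\Delta_k(h,a)\neq\Delta_k(h,a')$. Take two regimes that are consistent with $h$ and differ only in assigning $a$ and $a'$ there. By (a), they have different values. ∎

### 3.3. The Minimax Sample Size

Let $n^*(K,\delta)$ be the least $n$ for which some test, possibly randomized, rejects with probability at most $.05$ whenever $\tau=0$ and at least $.95$ whenever $\tau\ge\delta$. Define

$$G_K=\sum_{k=0}^{K-1}(p/q)^k,\qquad \rho=\frac{\log(pq)}{\log(p^3q^2)},\qquad \Psi(x)=\max\left(x^{-1/2},x^{-\rho}\right).$$

Note that $1/3<\rho<1/2$.

**Theorem 3.1:** *In the model (3.1), for all $K\ge1$ and $0<\delta\le1/4$,*

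$$c\,N\,\Psi(\delta^4G_K)\ \le\ n^*(K,\delta)\ \le\ C\,N\,\Psi(\delta^4G_K).$$

The quantity $G_K$ is bounded if $p<q$, equals $K$ if $p=q$, and has order $(p/q)^K$ if $p>q$. Also $\rho=2/5$ if $p=q$. The table in Section 1 follows.

**Example:** Suppose treatment is binary and $d$ binary covariates are recorded at each visit. For fixed $\delta$, the sample size has order $4^K/K^{2/5}$ when $d=1$, and order $N^{(2d+3)/(3d+2)}$ when $d\ge2$.

The exponent $\rho$ is due to the unrestricted covariate law, as the next result shows.

**Theorem 3.2:** *Suppose, in addition to (3.1), that each $L_k$ is known to be uniformly distributed given $X_{k-1}$. Then, for all $K\ge 1$ and $0<\delta\le1/4$, the minimax sample size lies between $cN(\delta^4G_K)^{-1/2}$ and $CN(\delta^4G_K)^{-1/2}$.*

## 4. Lower Bounds

### 4.1. Averaging over Regimes

By a *random regime* we mean one whose values $g(h)$ are independent and uniform. Given numbers $W_u$ attached to the nodes of depth $s$, put

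$$W=E_g\prod_{u\sim g}W_u,\tag{4.1}$$

where $E_g$ averages over a random regime. Then $W$ is the value at the root of the recursion

$$W_v=\prod_{\ell=1}^p\Big\{\frac1q\sum_{a=1}^qW_{(v,\ell,a)}\Big\}.\tag{4.2}$$

If the $W_u$ are independent with mean one and variance $x_0$, then $W$ has mean one and variance $x_s$, where

$$x_{i+1}=(1+x_i/q)^p-1.\tag{4.3}$$

**Lemma 4.1:** *If $x_0G_{s+1}\le1/8$, then $x_s\le1/4$.*

**Proof:** We show by induction that $x_i\le2x_0(p/q)^i$ for $i\le s$. By (4.3), $x_{i+1}\le(p/q)x_i\exp\{(p/q)x_i\}$. Iterating and using the induction hypothesis gives, for $i<s$,

$$x_{i+1}\le x_0(p/q)^{i+1}\exp(2x_0G_{s+1})\le2x_0(p/q)^{i+1}.$$

Hence $x_s\le2x_0G_{s+1}\le 1/4$. ∎

**Lemma 4.2:** *Consider two priors on the model. Suppose that $\tau=0$ under the first and that $\tau\ge\delta$ with probability at least $1/2$ under the second. Let the number of subjects be Poisson with mean $\bar n$. If the likelihood ratio of the second mixture to the first has variance at most $1/4$ under the first, then $n^*>\bar n/20$.*

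**Proof:** By the Cauchy–Schwarz inequality, the two mixtures are within $1/4$ in total variation. Suppose $\bar n\ge20n^*$. Since $n^*\ge1$, Chebyshev's inequality shows that at least $n^*$ subjects are available with probability at least $.94$. Apply the test that defines $n^*$ in that case, and accept otherwise. The rejection probabilities are at most $.05$ and at least $(.95)(.94)/2>.44$, a contradiction. ∎

### 4.2. A Hidden Regime

Both lower bounds use the following construction. Put $\eta=2\delta\le1/2$, choose $j\in\{1,\dots,K\}$, and let $s=K-j$. The covariates $L_1,\dots,L_s$ are uniform given the past. Each node of depth $s$ is labelled *open* or *masked*. Below an open node the remaining covariates are also uniform. Masked nodes are described in Section 4.3.

Under the first prior, $Y$ is an independent fair coin. Under the second, we draw a random regime $g$, independently of the labels, and set

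$$P(Y=1\mid X_K)=\tfrac12+\eta\left(1\{A_K=g(H_K)\}-1/q\right)1\{H_K\sim g,\ X_s\text{ is open}\}.\tag{4.4}$$

Compare $g$ with a regime that agrees with it before time $K$ and always disagrees at time $K$. This shows that $\tau\ge\eta f$, where $f$ is the fraction of open nodes among the $p^s$ nodes $u\sim g$ of depth $s$.

Under Poisson sampling, and given the values of $g$ through time $s$, the samples at the different nodes $u$ of depth $s$ are independent. The sample at $u$ has its null law unless $u\sim g$. The likelihood ratio therefore has the form (4.1). Here $W_u$ is the likelihood ratio of the sample at $u$ given $u\sim g$, with all other prior randomness integrated out. It remains to bound its null variance $x_0$.

Suppose an open node $u$ contains $r$ subjects, with histories $h_1,\dots,h_r$ at time $K$. The likelihood ratio of their last treatments and outcomes is

$$V=E_g\Big[\prod_{i=1}^r\left\{1+2\eta(2Y_i-1)\left(1\{A_{K,i}=g(h_i)\}-1/q\right)1\{h_i\sim g\}\right\}\ \Big|\ u\sim g\Big].$$

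Let $g,g'$ be independent random regimes, both conditioned to be consistent with $u$. Averaging over the last treatments and outcomes under the null gives

$$E_0[V^2\mid r,h_1,\dots,h_r]=E_{g,g'}\prod_{i=1}^r(1+z_{h_i}),\tag{4.5}$$

where

$$z_h=\frac{4\eta^2}{q}\left(1\{g(h)=g'(h)\}-1/q\right)1\{h\sim g,\ h\sim g'\}.$$

We have $|z_h|\le\eta^2$. Given the values of $g$ and $g'$ before time $K$, the $z_h$ are independent with mean zero.

For the first bound, take $j=1$ and let every node be open. Let each history at time $K$ receive a Poisson number of subjects with mean $\lambda$, so that $\bar n=N\lambda/q$. By (4.5) and Hoeffding's lemma,

$$1+x_0=\left(Ee^{\lambda z_h}\right)^p\le\exp(8p\lambda^2\delta^4).$$

The choice $\lambda=(128p\,\delta^4G_K)^{-1/2}$ gives $x_0G_K\le1/8$. Lemmas 4.1 and 4.2 now yield

$$n^*\ge cN(\delta^4G_K)^{-1/2}.\tag{4.6}$$

All covariates were uniform, so this proves the lower bound of Theorem 3.2. It also proves that of Theorem 3.1 when $\delta^4G_K\le1$.

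### 4.3. Masking by the Covariate Process

Now suppose $\delta^4G_K>1$. Label the nodes of depth $s$ open or masked by independent fair coins. By symmetry, $f\ge1/2$ with probability at least $1/2$, and then $\tau\ge\delta$.

For each masked node, independently draw a uniform word $w\in\{1,\dots,p\}^j$. A subject at that node has $(L_{s+1},\dots,L_K)=w$ with probability $1/2$, and otherwise has a uniform word. The subject's word is independent of the later treatments, so (3.1) holds.

Take $\bar n=(pq)^s$, so that the number $r$ of subjects at a node $u$ is Poisson with mean one. Let $\pi$ be the probability that $u$ is open given $r,h_1,\dots,h_r$. It is the same under both priors, and

$$W_u=1+\pi(V-1).$$

Let $\mathcal C$ be the event that two of the $h_i$ coincide. We need three estimates.

*(i)* Expand the product in (4.5). A non-constant term has mean zero unless every history in it is repeated. Each remaining non-constant term contains at least two factors $z_h$, and $P(h\sim g,\,h\sim g')=q^{-2(j-1)}$. Hence

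$$\operatorname{Var}_0(V\mid r,h_1,\dots,h_r)\le2^r\eta^4q^{-2(j-1)}1_{\mathcal C}.$$

*(ii)* Let $w_i$ be the covariate word of subject $i$. The likelihood ratio of "masked" to "open", given the histories, is

$$p^{-j}\sum_w\prod_{i=1}^r\left(\tfrac12+\tfrac12p^j1\{w_i=w\}\right).$$

On $\mathcal C$ two words agree, and the corresponding term alone contributes at least $2^{-r}p^j$. Thus $\pi\le2^rp^{-j}$ on $\mathcal C$.

*(iii)* At an open node, $P(\mathcal C\mid r)\le r^2p^{-j}q^{-(j-1)}$.

We apply *(ii)* to one factor of $\pi^2$ and replace the other by the indicator of which it is the conditional expectation. This gives

$$x_0=E_0\left[\pi^2(V-1)^2\right]\le\eta^4p^{-j}q^{-2(j-1)}E\left[4^r1_{\mathcal C}1\{u\text{ open}\}\right]\le C\delta^4(p^2q^3)^{-j}.$$

Since $G_K\ge(p/q)^{j-1}G_{s+1}$, it follows that

$$x_0G_{s+1}\le C\delta^4G_K(p^3q^2)^{-j}.$$

Let $j$ be the least positive integer for which the right side is at most $1/8$. Then $(pq)^j\le C(\delta^4G_K)^\rho$. If $j\le K$, Lemmas 4.1 and 4.2 give $n^*>(pq)^{K-j}/20$. If $j>K$, the same inequality holds because $n^*\ge1$. Therefore $n^*\ge cN(\delta^4G_K)^{-\rho}$, which completes the lower bound of Theorem 3.1. ∎

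## 5. Optimal g-Null Tests

### 5.1. The G-computation Test

Let $\hat b(g)$ be the sample mean of $q^KY1\{X_K\sim g\}$. This variable lies in $[0,q^K]$ and has variance at most $q^K$. Bernstein's inequality gives

$$P\left(|\hat b(g)-b(g)|\ge\delta/4\right)\le2\exp\{-n\delta^2/(40q^K)\}.$$

There are $q^{p+\dots+p^K}\le\exp(2p^K\log q)$ distinct sets $\{u:u\sim g\}$. So $CN/\delta^2$ subjects suffice to estimate every $b(g)$ with error less than $\delta/4$, with probability at least $.95$. We reject if $\max_g\hat b(g)-\min_g\hat b(g)\ge\delta/2$.

When $p<q$ we have $G_K\le q$, and this proves both upper bounds. From now on, $p\ge q$.

### 5.2. Reduction to One Treatment Time

Define

$$d_k=\max_g\sum_{h\sim g}q^{k-1}P(H_k=h)\,|\Delta_k(h,g(h))|.$$

**Theorem 5.1:** *Assume (3.1) and $p\ge q$. For each $k$ and each $0<\epsilon\le1$, there is a test of $\Delta_k\equiv0$ against $d_k\ge\epsilon$ that uses at most $C(pq)^k\Psi(\epsilon^4G_k)$ subjects and has both error probabilities at most $1/3$.*

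**Proof of the upper bound in Theorem 3.1, given Theorem 5.1:** Write $i=K-k+1$ and $\epsilon_k=\delta/(4i^2)$. If $\tau=0$, every $\Delta_k$ vanishes. If $\tau\ge\delta$, Lemma 3.1(a) gives $\sum_kd_k\ge\delta/2$, so $d_k\ge\epsilon_k$ for some $k$.

Run the $k$th test on $Ci$ independent samples and take a majority, so that its error probabilities are at most $(.05)2^{-i}$. Reject if any majority rejects. This test has the required level and power.

To count subjects, note that

$$G_{k+1}=1+(p/q)G_k\le pG_k.\tag{5.1}$$

Also, $\Psi$ is decreasing and $\Psi(x/y)\le y^{1/2}\Psi(x)$ for $y\ge1$. The total number of subjects is therefore at most

$$CN\Psi(\delta^4G_K)\sum_{i\ge1}i^5p^{(i-1)/2}(pq)^{-(i-1)},$$

and the series converges. ∎

### 5.3. A Coarsely Stratified Statistic

To prove Theorem 5.1, we stratify on only as much of the past as the sample can fill. Put $x=\epsilon^4G_k$ and $\Gamma=p^3q^2$. Let $j$ be the least positive integer with $\Gamma^j\ge x$, and define

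$$s=k-j,\qquad M=(pq)^s,\qquad\omega=q^{1-j},\qquad n=B\left\lceil M\max(1,x^{-1/2})\right\rceil.$$

Here $B\ge2$ is an integer constant to be chosen. Until it is chosen, $c$ and $C$ do not depend on it. By (5.1),

$$\Gamma^{j-1}\le\max(1,x)\le G_k\le p^{k-1},\qquad\text{so}\qquad s\ge(k-1)/2.\tag{5.2}$$

Since $pq=\Gamma^\rho$, we have $M\le(pq)^k\min(1,x^{-\rho})$. Hence $n\le2B(pq)^k\Psi(x)$, as Theorem 5.1 requires.

The strata are the $M$ nodes $u$ of depth $s$. A history at time $k$ records $j-1$ further randomized treatments, so

$$P(H_k=h\mid X_s=u)\le\omega\le1,\qquad\text{and}\qquad\omega(pq)^{3j}=q\Gamma^j.\tag{5.3}$$

If stratum $u$ contains $n_u$ subjects, put $r_u=\lfloor n_u/2\rfloor$. Let $I_u$ consist of its first $r_u$ subjects and $I'_u$ of the next $r_u$. Define

$$\xi_u=\frac1{r_u}\sum_{i\in I_u}\sum_{i'\in I'_u}Y_iY_{i'}\,1\{H_{k,i}=H_{k,i'}\}\left(1\{A_{k,i}=A_{k,i'}\}-1/q\right),$$

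with $\xi_u=0$ if $r_u=0$. Let $\mathcal X$ record the stratum of every subject. Given $\mathcal X$, the $\xi_u$ are independent. Write $\mu_u=E[\xi_u\mid\mathcal X]$. The next two lemmas are proved in Appendix 1.

**Lemma 5.1:** *We have $\mu_u\ge0$, with equality if $\Delta_k\equiv0$. Moreover,*

$$\operatorname{Var}(\xi_u\mid\mathcal X)\le\omega(1+2\mu_u),\qquad E[(\xi_u-\mu_u)^4\mid\mathcal X]\le C(1+\mu_u^2).$$

**Lemma 5.2:** *If $d_k\ge\epsilon$, there is a regime $g$ such that, with probability at least $1-64/B$,*

$$(\omega M)^{-1/2}\sum_{u\sim g}\mu_u\ \ge\ cB\left\{(p/q)^k/G_k\right\}^{1/2}.\tag{5.4}$$

Put

$$T=(\omega M)^{-1/2}\sum_u\xi_u,\qquad R=E[T\mid\mathcal X],\qquad t=10^4.$$

Lemma 5.1 gives $\operatorname{Var}(T\mid\mathcal X)\le1+2R$. By Chebyshev's inequality,

$$P(T\ge t\mid\mathcal X)\le t^{-2}\ \text{ if }\Delta_k\equiv0,\qquad P(T<t\mid\mathcal X)\le6/t\ \text{ if }R\ge2t.\tag{5.5}$$

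**Proof of Theorem 5.1 when $p>q$:** In this case $(p/q)^k/G_k\ge p/q-1\ge 1/q$. Also, $R$ is at least the left side of (5.4). For $B$ large, $d_k\ge\epsilon$ therefore implies that $R\ge2t$ with probability at least $.9$. By (5.5), it suffices to reject when $T\ge t$. ∎

## 6. The Critical Case $p=q$

When $p=q$, the right side of (5.4) is only $cB/\sqrt k$. The preceding proof still covers all $k$ below any fixed constant. For large $k$, however, the guaranteed shift in $T$ tends to zero, and we must use the fact that the signal lies along one regime.

### 6.1. A Normal Version of the Problem

Let $Z_v\sim N(\nu_v,1)$ be independent, where $v$ ranges over the nodes of some depth $D\ge1$. Let $W(Z)$ be given by (4.1) with $W_v=\exp(\beta Z_v-\beta^2/2)$. This is the likelihood ratio for a constant shift $\beta$ along a random regime. The next lemma, proved in Appendix 2, shows that it also detects uneven shifts.

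**Lemma 6.1:** *Let $p=q$ and $\gamma=1/192$. There is a positive $\beta\le(5/D)^{1/2}$, depending only on $q$ and $D$, with the following property. Suppose all $\nu_v\ge0$ and, for some regime $g$, the average of $\nu_v$ over $v\sim g$ is at least $\beta$. Then*

$$P_\nu\{W(Z)>1\}\ge\alpha_D+\gamma,\qquad\text{where }\alpha_D=P_0\{W(Z)>1\}.$$

*In particular, $\alpha_D+\gamma\le1$.*

### 6.2. Reduction to the Normal Problem

Take $D=\lfloor k/100\rfloor$, and let $m=q^{2D}$ be the number of nodes of depth $D$. We pool the $M/m$ strata below each such node $v$. The pooled variance depends on the unknown law, so we estimate it and add noise to bring it to a common value. Define

$$\zeta_u=\xi_u\left(\frac m{2\omega M}\right)^{1/2},\qquad\hat\sigma_v^2=\sum_{u\text{ below }v}\min(\zeta_u^2,m^{-20}),$$

$$\tilde Z_v=2^{-1/2}\Big\{\sum_{u\text{ below }v}\zeta_u+(1-\hat\sigma_v^2)_+^{1/2}Q_v+Q'_v\Big\}.$$

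Here the $Q_v$ and $Q_v'$ are independent standard normal variables generated by the analyst. Put

$$\nu_v=\frac12\left(\frac m{\omega M}\right)^{1/2}\sum_{u\text{ below }v}\mu_u\ \ge0.$$

**Lemma 6.2:** *Let $p=q$. There is a $k_0$, depending only on $q$, such that the following holds whenever $k\ge k_0$ and $R\le2t$. Given $\mathcal X$, the law of $(\tilde Z_v)$ is within $4m^{-3}$ in total variation of the law of independent $N(\nu_v,1)$ variables.*

The proof is in Appendix 3.

**Proof of Theorem 5.1 when $p=q$:** Enlarge $k_0$ so that $D\ge k/200$ and $4m^{-3}\le\gamma/8$ for $k\ge k_0$. The test of Section 5.3 handles $k<k_0$ when $B$ is large. For $k\ge k_0$, reject if $T\ge t$ or $W(\tilde Z)>1$.

If $\Delta_k\equiv0$, then $R=0$ and all $\nu_v=0$. By (5.5) and Lemma 6.2, the rejection probability is at most $t^{-2}+\alpha_D+\gamma/8\le\alpha_D+\gamma/4$.

Suppose $d_k\ge\epsilon$, and condition on an $\mathcal X$ for which (5.4) holds. There are two cases.

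*(a)* If $R\ge2t$, the rejection probability is at least $1-6/t\ge\alpha_D+7\gamma/8$.

*(b)* If $R<2t$, note that $m^{1/2}$ nodes $v$ satisfy $v\sim g$ and that every stratum $u\sim g$ lies below one of them. The average of $\nu_v$ over these nodes is therefore at least half the left side of (5.4), and so at least $cB/\sqrt k$. For $B$ large this exceeds $\beta$. Lemmas 6.1 and 6.2 again give rejection probability at least $\alpha_D+7\gamma/8$.

If also $64/B\le\gamma/8$, the unconditional rejection probability is at least $\alpha_D+3\gamma/4$. The number $\alpha_D$ does not depend on the unknown law. We repeat the procedure on a constant number of independent samples and reject if the fraction of rejections exceeds $\alpha_D+\gamma/2$. This makes both error probabilities at most $1/3$. ∎

The proof of Theorem 3.1 is now complete.

### 6.3. Uniform Covariates

**Proof of the upper bound in Theorem 3.2:** Section 5.1 covers $p<q$, so let $p\ge q$. With uniform covariates, $P(H_k=h\mid X_s=u)\le q(pq)^{-j}$. In Section 5.3, replace $\Gamma$, $\omega$ and $\rho$ by $p^2q^2$, $q(pq)^{-j}$ and $1/2$. The proofs use these quantities only through (5.2), (5.3), the identity $pq=\Gamma^\rho$, the inequality $\rho\le1/2$, and the bound $1/\omega\le q\Gamma^{j-1}$ when $p=q$. All of these remain true, and now $\Psi(x)=x^{-1/2}$. ∎

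## 7. What the Bounds Do and Do Not Say

The lower bound applies to every test, including the model-based g-tests of Robins (1997, Sec. 6) run with the true treatment probabilities. Such tests can be powerful with far fewer subjects, but only against a restricted class of alternatives. The lower bound also holds in any model that contains ours, such as an observational study whose unknown treatment probabilities might all be equal.

The upper bounds use only $0\le Y\le1$, so they extend to the g-null mean hypothesis for such an outcome. They do use equal allocation. We have not determined the sample size for unequal, unknown or response-adaptive treatment probabilities. The tests are tuned to $\delta$, and their constants are too large for us to recommend them for practice as they stand.

## Appendix 1: The Stratified Statistic

**Proof of Lemma 5.1:** Fix a stratum $u$ with $r_u\ge1$ and condition on $\mathcal X$. Attach to each subject the vector $U$ with coordinates

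$$U(h,a)=Y\,1\{H_k=h\}\left(1\{A_k=a\}-1/q\right).$$

Then $\|U\|\le1$, and the summand in $\xi_u$ is $\langle U_i,U_{i'}\rangle$. Write $P(h\mid u)=P(H_k=h\mid X_s=u)$. The mean of $U$ is the vector $\phi_u$ with coordinates $P(h\mid u)\Delta_k(h,a)/q$. Hence $\mu_u=r_u\|\phi_u\|^2$, which proves the first assertion.

The covariance matrix $\Sigma$ of $U$ has trace at most one. Its operator norm is at most $\omega$, because (5.3) gives

$$E\langle y,U\rangle^2\le\sum_hP(h\mid u)\|y(h,\cdot)\|^2\le\omega\|y\|^2\qquad\text{for every }y.$$

Let $F=r_u^{-1/2}\sum_{i\in I_u}(U_i-\phi_u)$, and define $F'$ from $I_u'$ in the same way. Then

$$\xi_u-\mu_u=r_u^{1/2}\langle\phi_u,F\rangle+r_u^{1/2}\langle\phi_u,F'\rangle+\langle F,F'\rangle.$$

The three terms are uncorrelated, so the variance is $2r_u\phi_u^{\top}\Sigma\phi_u+\operatorname{tr}\Sigma^2\le\omega(2\mu_u+1)$.

In the expansion of $E\|F\|^4$, at most $3r_u^2$ terms are non-zero, and each is at most $16/r_u^2$. So $E\|F\|^4\le48$. The fourth moment bound now follows from the independence of $F$ and $F'$ and from

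$$|\xi_u-\mu_u|\le\mu_u^{1/2}(\|F\|+\|F'\|)+\|F\|\,\|F'\|.\qquad∎$$

**Proof of Lemma 5.2:** Let $g$ attain $d_k$. For a stratum $u\sim g$, put

$$e_u=\sum_{h\sim g}q^{j-1}P(h\mid u)\,|\Delta_k(h,g(h))|,$$

with $e_u=0$ if $u$ has probability zero. The weights $q^{j-1}P(h\mid u)$ sum to one, so $0\le e_u\le1$. There are $p^j$ histories $h\sim g$ below $u$. The Cauchy–Schwarz inequality therefore gives $\|\phi_u\|^2\ge e_u^2(pq^2)^{-j}$, and

$$\sum_{u\sim g}\mu_u\ge\tfrac12(pq^2)^{-j}S,\qquad\text{where }S=\sum_{u\sim g}(n_u-1)_+e_u^2.\tag{A1.1}$$

We first bound $E[S]$. Put $\pi_u=P(X_s=u)$ and $\lambda_u=n\pi_u$. The number $(n_u-1)_+$ counts the subjects in $u$ who are preceded by another subject in $u$. Since $(1-\pi_u)^i\le1/(1+i\pi_u)$ and $n\ge2$,

$$E(n_u-1)_+=\sum_{i=0}^{n-1}\pi_u\{1-(1-\pi_u)^i\}\ge\frac{\lambda_u^2}{4(1+\lambda_u)}.$$

We have $\sum_{u\sim g}\lambda_ue_u=nq^{-s}d_k$ and $\sum_{u\sim g}\lambda_u=nq^{-s}\ge p^s$. A second use of the Cauchy–Schwarz inequality gives

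$$E[S]\ge\frac{(nq^{-s}d_k)^2}{4(p^s+nq^{-s})}\ge\frac{nq^{-s}\epsilon^2}8\ge\frac{Bp^s}{8G_k^{1/2}}\ge\frac B8.$$

The last two steps use $n\ge BMx^{-1/2}$ and (5.2).

Let $S_i$ be $S$ computed without subject $i$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) states that $\operatorname{Var}S\le\sum_iE(S-S_i)^2$. Here

$$\sum_i(S-S_i)^2=\sum_{u\sim g}e_u^4\,n_u1\{n_u\ge2\}\le2S.$$

By Chebyshev's inequality, $S\ge nq^{-s}\epsilon^2/16$ with probability at least $1-8/E[S]\ge1-64/B$.

On this event, (A1.1) and (5.3) show that the square of the left side of (5.4) is at least

$$\frac{n^2\epsilon^4q^{-2s}(pq^2)^{-2j}}{1024\,\omega M}=\left(\frac nM\right)^2\frac{\epsilon^4(p/q)^k}{1024\,q\,\Gamma^j}\ge\frac{B^2(p/q)^k}{1024\,q\,\Gamma\,G_k}.$$

The last step uses $(n/M)^2\ge B^2\max(1,1/x)$ and $\Gamma^j\le\Gamma\max(1,x)$. ∎

## Appendix 2: Proof of Lemma 6.1

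*Choice of $\beta$.* Under $P_0$, the variances in (4.2) obey (4.3) with $x_0=e^{\beta^2}-1$. By continuity, choose $\beta>0$ so that $x_D=1/12$. Since $p=q$, we have $x_{i+1}\ge x_i+x_i^2/4$. Thus $x_i\le1/12$ for $i\le D$, and $1/x_i-1/x_{i+1}\ge1/5$ for $i<D$. It follows that $\beta^2\le x_0\le5/D$.

*A third moment bound.* Let $y_i$ be the third central moment after $i$ steps of (4.2). Initially $y_0=x_0^2(3+x_0)\le1/2$. If $y_i\le1/2$, then

$$1+3x_{i+1}+y_{i+1}=(1+3x_i/q+y_i/q^2)^q\le\exp(3x_i+1/4)\le1+3x_i+1/2,$$

since $e^z\le1+z+z^2$ for $0\le z\le1/2$. Because $x_{i+1}\ge x_i$, induction gives $y_D\le1/2$.

As $W\ge0$, we obtain $E_0|W-1|^3\le y_D+2x_D\le2/3$. The Cauchy–Schwarz inequality then gives

$$E_0(W-1)_+=\tfrac12E_0|W-1|\ge\frac{x_D^2}{2E_0|W-1|^3}\ge\frac1{192}.$$

*Constant shifts.* Let $P_g$ be the law with $\nu_v=\beta1\{v\sim g\}$. Relabelling the covariate values at any node, or the treatments at any history, leaves $W$ unchanged. Such relabellings carry any regime to any other, so $P_g(W>1)$ does not depend on $g$. Averaging over $g$ gives

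$$P_g(W>1)=E_0[W1\{W>1\}]=\alpha_D+E_0(W-1)_+\ge\alpha_D+\gamma.$$

*Uneven shifts.* We use an averaging argument of the kind introduced by Mudholkar (1966). The function $W(Z)$ is convex and increases in each coordinate. The convolution of two log-concave functions is log-concave (Prékopa, 1973). Hence the acceptance probability $\nu\mapsto P_\nu(W\le1)$ is log-concave. It is also non-increasing in each coordinate and invariant under relabelling.

We may assume that $g$ always assigns treatment 1. Modify $\nu$ in three steps.

1. Set $\nu_v=0$ for $v\not\sim g$.
2. Average $\nu$ over the group of relabellings of the covariate values. This group acts transitively on $\{v:v\sim g\}$, so $\nu$ becomes constant on that set, with a value at least $\beta$.
3. Lower this value to $\beta$.

None of these steps decreases the acceptance probability, the first and third by monotonicity and the second by log-concavity and invariance. The result is $P_g$. ∎

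## Appendix 3: Proof of Lemma 6.2

All expectations are conditional on $\mathcal X$, and $k$ is large. By (5.2),

$$M\ge q^{k-1}\ge m^{50}/q,\qquad1/\omega\le q\Gamma^{j-1}\le qk,$$

while $m$ grows exponentially with $k$. The assumption $R\le2t$ says that $\sum_u\mu_u\le2t(\omega M)^{1/2}$.

Fix $v$, and let all sums run over the strata below $v$. Put $\zeta_u^\circ=\zeta_u-E\zeta_u$ and $\sigma^2=\sum\operatorname{Var}\zeta_u$. Lemma 5.1 gives

$$\sigma^2\le\tfrac12+2tmM^{-1/2}\le1,\qquad\sum E\zeta_u\le2tm^{1/2},\qquad\sum E(\zeta_u^\circ)^4\le\frac{Cm^2}{\omega^2M}\le m^{-40}.$$

*The variance estimate.* The function $z\mapsto\min(z^2,m^{-20})$ has Lipschitz constant $2m^{-10}$ and differs from $z^2$ by at most $m^{20}z^4$. In $\hat\sigma_v^2$, first replace $\zeta_u$ by $\zeta_u^\circ$, then remove the truncation, and finally replace the sum by its mean. The three errors give

$$E|\hat\sigma_v^2-\sigma^2|\le4tm^{-19/2}+m^{-20}+m^{-20}\le m^{-8}.$$

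Replacing $(1-\hat\sigma_v^2)_+^{1/2}Q_v$ by $(1-\sigma^2)^{1/2}Q_v$ therefore makes an error of at most $m^{-4}$ in mean absolute value.

*The sum.* We use the Wasserstein form of the Berry–Esseen theorem (Chen, Goldstein and Shao, 2011, Ch. 3). It states that a sum of independent centred variables $\zeta^\circ_u$ with total variance $\sigma^2>0$ is within $3\sigma^{-2}\sum E|\zeta_u^\circ|^3$ of $N(0,\sigma^2)$ in $L^1$-Wasserstein distance. By the Cauchy–Schwarz inequality, this bound is at most $3m^{-20}/\sigma$. The distance is also at most $2\sigma$. In all cases it is therefore at most $3m^{-10}$.

It follows that $\sum\zeta_u+(1-\hat\sigma_v^2)_+^{1/2}Q_v$ is within $4m^{-4}$ of $N(2^{1/2}\nu_v,1)$ in Wasserstein distance. The laws $N(y,1)$ and $N(y',1)$ are within $|y-y'|$ in total variation, so adding $Q'_v$ turns this into a total variation bound. Thus $\tilde Z_v$ is within $4m^{-4}$ of $N(\nu_v,1)$ in total variation. The $m$ variables $\tilde Z_v$ are independent, and summing their errors proves the lemma. ∎
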